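# The number of evaluations needed for large systems of variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

*Nombre d'évaluations nécessaires pour les grands systèmes d'inégalités variationnelles et de problèmes de point fixe*

**Abstract.** We give explicit randomized algorithms for a solvable system of $m$ Lipschitz monotone variational inequalities in a Hilbert space, assuming a known bound on the distance to a solution. They find a weak (Minty) $\varepsilon$-solution of every inequality with $O(m\varepsilon^{-2/3}\log m+\varepsilon^{-2})$ expected evaluations. If all residuals must be small, the second term becomes $\varepsilon^{-4}$, and generalized nonexpansive operators are also allowed. The outputs converge strongly as $\varepsilon\to0$. When $m\ge\varepsilon^{-s}$, with fixed $s>4/3$ and $s>10/3$ respectively, the dimension-free complexity is exactly of order $m\varepsilon^{-2/3}$. For weak solutions of a bounded monotone variational inequality over the intersection of $m$ convex sets and a ball, it is $m\varepsilon^{-2/3}+\varepsilon^{-2}$ up to logarithms, for every $m\ge2$. Deterministic algorithms need at least order $m/\varepsilon$ evaluations. For demi-contractive operators the optimal order is $m\varepsilon^{-2}$, even under any fixed Lipschitz bound greater than one.

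**Résumé.** Pour un système compatible de $m$ inégalités variationnelles monotones et lipschitziennes, avec $m$ assez grand devant $1/\varepsilon$ et une borne connue sur la distance aux solutions, le nombre optimal d'évaluations d'un algorithme aléatoire, uniformément en la dimension, est d'ordre $m\varepsilon^{-2/3}$. Il est d'ordre $m\varepsilon^{-2}$ pour les opérateurs semi-contractants.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. For a nonempty closed convex set $C$ and a monotone operator $F$, we write
$$VI(F,C)=\{x\in C:\ \langle Fx,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
Yamada's hybrid steepest-descent method [20] solves this problem when $F$ is Lipschitz and strongly monotone and $C$ is the fixed point set of a nonexpansive operator; see also [6]. Censor, Gibali and Reich [7] (see also [8]) asked for a point of $\bigcap_{i=1}^m VI(F_i,C_i)$. Eslamian [11] joined the two questions in the problem
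$$\text{find }z\in\bigcap_{i=1}^m VI(F_i,\operatorname{Fix}T_i).\tag{1}$$
He proposed a parallel algorithm of Halpern type and studied its strong convergence. There the $T_i$ are demi-contractive, and the $F_i$ are inverse strongly monotone and vanish at a common fixed point.

Each parallel step evaluates all $m$ operators. If one always moves according to the largest residual, the standard analysis gives accuracy $\varepsilon$ after $O(m\varepsilon^{-2})$ evaluations. In this paper we ask how many evaluations are necessary.

Let $m\ge2$ and $\mathcal F=\bigcap_{i=1}^m S_i$. Each constraint $S=S_i$ has a residual $\rho=\rho_i$ and is of one of three types.

- **(C)** $S=\{f\le0\}$, where $f$ is convex and $1$-Lipschitz, and $\rho=\max\{f,0\}$. An evaluation returns $f(x)$ and a subgradient. The choice $f=\operatorname{dist}(\cdot,C)$ covers a set given by its projection $P_C$.
- **(V)** $S=VI(F,C)$, where $F:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz with $L$ known, and $\rho(x)=\|x-P_C(x-\frac1{2L}Fx)\|$. An evaluation returns $Fx$ or $P_Cx$. With $C=\mathcal H$, this covers zeros of inverse strongly monotone operators and fixed points of strict pseudo-contractions.
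- **(G)** $S=\operatorname{Fix}T$ and $\rho(x)=\|x-Tx\|$, where $T$ is generalized nonexpansive [13] with a known constant $\mu$:
$$\|Tx-Ty\|\le\|x-y\|+\mu\|x-Tx\|\qquad(x,y\in\mathcal H).$$
An evaluation returns $Tx$.

We are given $\nu\in\mathcal H$ and $R>0$ such that the ball $X=\{x:\|x-\nu\|\le R\}$ meets $\mathcal F$. For $0<\varepsilon\le1$, a point $x$ is an *$\varepsilon$-solution* if $\max_i\rho_i(x)\le\varepsilon R$. For a *weak $\varepsilon$-solution*, the requirement on a constraint of type (V) is replaced by the existence of $y_i\in C_i$ with
$$\|x-y_i\|\le\varepsilon R,\qquad \langle F_iv,y_i-v\rangle\le\varepsilon L_iR\,(R+\|v-\nu\|)\quad\forall v\in C_i.$$

We show that, in a large system, an operator needs to be evaluated only $O(\varepsilon^{-2/3})$ times on average (Theorem 3.2). For comparison, a deterministic method for a single nonexpansive operator needs order $1/\varepsilon$ evaluations [16]. Up to logarithms, we obtain the same leading term for a monotone variational inequality posed over $\mathcal F\cap X$ (Theorem 3.4). This requires no common zero, strong monotonicity, Slater point or error bound. Theorem 4.1 shows that the exponent $2/3$ is optimal, that it requires randomization, and that it jumps to $2$ for demi-contractive operators.

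The closest earlier work concerns type (C). Carmon, Jambulapati, Jin and Sidford [5] minimize the maximum of $m$ convex functions with $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-8/3})$ evaluations, where $\tilde O$ hides logarithms. They also prove a lower bound of order $m\varepsilon^{-2/3}$. Asi et al. [1] reduce the second term to $\varepsilon^{-2}$. These methods accelerate the minimization of a convex function whose values can be computed. They do not apply to (V) or (G), where the residuals are not convex. Our argument is different, and for large $m$ it also removes their logarithms.

For variational inequalities with many constraints, the primal method of [21] takes $O(\varepsilon^{-2})$ steps and checks the constraints at each step. The sampled method of [18] assumes strong monotonicity and linear regularity. Variance reduction for two-level problems is studied in [10].

The idea behind our algorithms is as follows. Project $\nu$ onto the intersection of the constraints found violated so far, test all constraints at the new point, and repeat $n$ times. The squared steps sum to at most $R^2$, so at least half of the steps have length $O(R/\sqrt n)$. Each constraint is violated at no more than one test point. Now average the points followed by a short step. For any given constraint, replacing its one bad point by the next point moves this average by only $O(Rn^{-3/2})$. We imitate this process with single randomly sampled steps and rare parallel tests.

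## 2. Preliminaries

An operator $T$ with a fixed point is *$\lambda$-demi-contractive*, $0\le\lambda<1$, if
$$\|Tx-p\|^2\le\|x-p\|^2+\lambda\|x-Tx\|^2\qquad(x\in\mathcal H,\ p\in\operatorname{Fix}T).$$
For $\lambda=0$ it is *quasi-nonexpansive*. Operators of type (G) with a fixed point are quasi-nonexpansive. All the sets $S_i$ are closed and convex.

Put $H(x,y)=\{w:\langle x-y,w-y\rangle\le0\}$. Then $C\subset H(x,P_Cx)$, and
$$w\in H(x,y)\quad\Longrightarrow\quad\|w-x\|^2\ge\|w-y\|^2+\|x-y\|^2.\tag{2}$$
We call $U$ a *cutter for $S$* if $S\subset H(x,Ux)$ for every $x$, and we write $r(x)=\|x-Ux\|$. Let $A=17(1+\mu)^2$, where $\mu$ is the largest constant of type (G), or $0$ if there is none.

The next lemma uses the half-space of [17] and a standard ergodic estimate (compare [14]).

**Lemma 2.1.** *Each constraint has a cutter $U$, computable with at most three evaluations, such that $r\le\rho$ and the following holds. Let $\hat x=\sum_kw_kx_k$ be a convex combination of points of $X$, with $\sum_kw_kr(x_k)\le\eta\le2R$. Then, for all $x\in\mathcal H$,*
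$$\rho(x)\le3\|x-\hat x\|+A\sqrt{\eta R}.\tag{3}$$
*For type (C) we also have*
$$\rho(x)\le\|x-\hat x\|+\eta.\tag{4}$$
*For type (V) there is $\hat y\in C$ with*
$$\|\hat y-\hat x\|\le2\eta,\qquad\langle Fv,\hat y-v\rangle\le4L\eta\,(R+\|v-\nu\|)\quad\forall v\in C.\tag{5}$$
*These statements do not require $X$ to meet $S$.*

**Proof.** *Type (C).* Let $g$ be the subgradient returned at $x$, and put $Ux=x-\rho(x)g/\|g\|$. If $g=0$, use any unit vector; in that case $\rho(x)=0$ or $S=\emptyset$. Since $\|g\|\le1$, this is a cutter, and $r=\rho$. Convexity gives (4), which implies (3).

*Type (V).* Put
$$Yx=P_C\big(x-\tfrac1{2L}Fx\big),\qquad d(x)=x-Yx-\tfrac1{2L}(Fx-FYx).$$
The pair $(Yx,d(x))$ lies in the graph of the monotone operator $\frac1{2L}F+N_C$, where $N_C$ is the normal cone. Hence $S\subset\{w:\langle d(x),w-Yx\rangle\le0\}$. Let $Ux$ be the projection of $x$ onto this set.

Since $\|d(x)-(x-Yx)\|\le\rho(x)/2$, the angle between $d(x)$ and $x-Yx$ is at most $\pi/6$. Thus $r\ge\frac{\sqrt3}2\rho$, and
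$$r\le\rho\le2r,\qquad\|d\|\le\tfrac32\rho\le2r,\qquad\langle d(x),x-Yx\rangle\ge\tfrac12\rho(x)^2.$$
Let $\hat y=\sum_kw_kYx_k$, so that $\|\hat y-\hat x\|\le2\eta$. For every $(v,a)$ in the same graph,
$$\langle a,\hat y-v\rangle\le\sum_kw_k\langle d(x_k),Yx_k-v\rangle\le\sum_kw_k\langle d(x_k),x_k-v\rangle\le2\eta(R+\|v-\nu\|).$$
Taking $a=Fv/(2L)$ gives (5). Taking $(v,a)=(Y\hat x,d(\hat x))$ and writing $\hat\rho=\rho(\hat x)$ gives
$$\tfrac12\hat\rho^2\le\langle a,\hat x-\hat y\rangle+\langle a,\hat y-v\rangle\le3\eta\hat\rho+2\eta(2R+\hat\rho).$$
Therefore $\hat\rho\le10\eta+\sqrt{8\eta R}\le17\sqrt{\eta R}$. As $\rho$ is $\frac52$-Lipschitz, (3) follows.

*Type (G).* The operator $U=(I+T)/2$ is a cutter, and $r=\rho/2$. With $c=1+\mu$, we have $\|y-Tx\|\le\|y-x\|+c\rho(y)$ for all $x,y$. Hence
$$\hat\rho^2=\sum_kw_k\big(\|x_k-T\hat x\|^2-\|x_k-\hat x\|^2\big)\le2c\eta(4R+\hat\rho),$$
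so $\hat\rho\le6c\sqrt{\eta R}$. Finally, $\rho(x)\le\|x-\hat x\|+\|\hat x-Tx\|\le2\|x-\hat x\|+c\hat\rho$. □

We choose the sampling weights as in Clarkson's algorithm [9] and the exponential weights method [12]. Fix an integer $q\ge1$ and put $b=m^{1/q}$. Each constraint has a *score* $\xi_i$, initially $0$, and a probability
$$\gamma_i=b^{\xi_i}\Big/\sum_{l=1}^mb^{\xi_l}.$$
We use the following terms:

- a *sweep* at $y$ computes $r_1(y),\dots,r_m(y)$, which can be done in parallel;
- to *record* it with threshold $\sigma>0$ is to add $\ell_i=\min\{1,r_i(y)/\sigma\}$ to each $\xi_i$;
- its *load* is $\sum_i\gamma_i\ell_i$, with the probabilities taken before this update.

**Lemma 2.2.** *If the recorded sweeps have total load $\Lambda$, then $\max_i\xi_i\le q+b\Lambda$.*

**Proof.** For $0\le\ell\le1$ we have $b^\ell\le1+(b-1)\ell$. Therefore $\sum_ib^{\xi_i}\le me^{(b-1)\Lambda}$. Take logarithms and use $b-1\le b\log b$. □

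**Lemma 2.3.** *Suppose that sweeps are recorded at points $y_{jk}$, $1\le k\le4q$, with thresholds $\sigma_{jk}$, and that all final scores are at most $2q$. Let $\|y_{jk}-u_j\|\le d_j$, let $z_j=\frac1{4q}\sum_ky_{jk}$, and let $\omega_j\ge0$. Then for each $i$ there are $w_{jk}\ge0$ with $\sum_kw_{jk}=\omega_j$ and*
$$\Big\|\sum_{j,k}w_{jk}y_{jk}-\sum_j\omega_jz_j\Big\|\le\max_j\omega_jd_j,\qquad\sum_{j,k}w_{jk}r_i(y_{jk})\le\max_{j,k}\omega_j\sigma_{jk}.$$

**Proof.** Call $y_{jk}$ bad if $r_i(y_{jk})\ge\sigma_{jk}$. If group $j$ has $n_j$ bad points, then $\sum_jn_j\le\xi_i\le2q$. Spread $\omega_j$ evenly over the other points of the group. Their mean differs from $z_j$ by at most $\frac{n_j}{4q}\cdot2d_j$, which gives the first bound. Moreover, $w_{jk}\le\omega_j/(2q)$, and the ratios $r_i(y_{jk})/\sigma_{jk}$ at the retained points sum to at most $2q$. This gives the second bound. □

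## 3. Two algorithms and their convergence analysis

The first algorithm uses Haugazeau's step (see [2]) with one additional half-space.

**Algorithm A.** The input is $\nu$, $R$, integers $n,q\ge1$ and $\eta>0$. Set $x=\nu$, set all scores to zero, and put
$$\sigma=n\eta,\qquad B=\Big\lceil4b+\frac{128\,b^2R^2}{qn\eta^2}\Big\rceil.$$
In each *stage* $j=1,\dots,2n$, put $u_j=x$ and perform the following *block* for $k=1,\dots,4q$.

1. Repeat $B$ times: draw $i$ with probability $\gamma_i$, and replace $x$ by
$$x^+=P_{H(\nu,u_j)\cap H(\nu,x)\cap H(x,U_ix)}\,\nu.\tag{6}$$
If the intersection is empty or $\|x^+-\nu\|>R$, the run *exits*.
2. Choose $y_{jk}$ uniformly among the $B$ points from which these steps started. Sweep at $y_{jk}$ and record with threshold $\sigma$.

If a final score exceeds $2q$, the run *fails*. Otherwise let $u_{2n+1}$ be the last iterate, and put $E_j=\|u_{j+1}-\nu\|^2-\|u_j-\nu\|^2$. The run *succeeds* and returns the mean $\bar x$ of the points $y_{jk}$ from the $n$ stages with the smallest $E_j$.

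**Proposition 3.1.** *Whether or not $X$ meets $\mathcal F$, a run computes at most*
$$48\,qmn+1024\,m^{2/q}(R/\eta)^2$$
*values of the $U_i$, and fails with probability at most $1/2$.*

(i) *If it exits, then either $\mathcal F=\emptyset$, or $\|x^+-p\|^2<\|\nu-p\|^2-R^2$ for all $p\in\mathcal F$. In both cases $\mathcal F\cap X=\emptyset$.*

(ii) *If it succeeds, then $\|\bar x-\nu\|\le\min\{R,\operatorname{dist}(\nu,\mathcal F)\}$. For each $i$ there is a convex combination $\hat x=\sum_kw_kx_k$ of points of $X$ with*
$$\|\bar x-\hat x\|\le Rn^{-3/2},\qquad\sum_kw_kr_i(x_k)\le\eta.$$

**Proof.** There are at most $8nq$ blocks, each costing $m+B$ values. Since $m+4b+1\le6m$, the count follows.

By induction, the intersection in (6) contains $\mathcal F$, and hence $\mathcal F\subset H(\nu,x^+)$. Together with (2), this gives (i) and the first claim of (ii). Also by (2),
$$\|x^+-\nu\|^2-\|x-\nu\|^2\ge\|x^+-x\|^2\ge r_i(x)^2.\tag{7}$$

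Let step $t$ start from $x_t$ and use the index $i_t$. By (7), the numbers $r_{i_t}(x_t)^2$ sum to at most $R^2$, if we omit a possible exit step. The Cauchy–Schwarz inequality gives
$$\sum_t\min\{1,r_{i_t}(x_t)/\sigma\}\le1+\frac R\sigma\sqrt{8nqB}.\tag{8}$$
Given the past, the expectation of the $t$-th term is the load that a sweep at $x_t$ would have. The probabilities are constant within a block, and its sweep point is uniform among its $B$ points. Thus $B\,\mathbb E\Lambda$ is at most the expectation of the left side of (8). Consequently,
$$\mathbb E\Lambda\le\frac1B+\frac R\sigma\sqrt{\frac{8nq}B}\le\frac q{2b}.$$
By Lemma 2.2, failure implies $\Lambda>q/b$. By Markov's inequality this has probability at most $1/2$.

Suppose that the run succeeds. Every iterate of stage $j$ lies in $H(\nu,u_j)$, so (2) and (7) give $\|y_{jk}-u_j\|^2\le E_j$. Since $\sum_jE_j\le R^2$, the selected stages have $E_j\le R^2/n$. Apply Lemma 2.3 with $\omega_j=1/n$ on these stages and $\omega_j=0$ on the others. □

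Below, an algorithm *finds* a point if it stops almost surely and its output is always correct. Implied constants depend only on $\mu$, unless stated otherwise.

**Theorem 3.2.** *Assume that $\mathcal F\cap X\ne\emptyset$. Let $0<\varepsilon\le1$ and let $q\ge1$ be an integer.*

(i) *For constraints of types (C) and (V), a weak $\varepsilon$-solution can be found with $O(qm\varepsilon^{-2/3}+m^{2/q}\varepsilon^{-2})$ expected evaluations.*

(ii) *For constraints of types (C), (V) and (G), an $\varepsilon$-solution can be found with $O(qm\varepsilon^{-2/3}+m^{2/q}\varepsilon^{-4})$ expected evaluations.*

*In both cases, every sequence of outputs with $\varepsilon\to0$ converges strongly to $P_{\mathcal F}\nu$.*

*For $q=\lceil\log_2m\rceil$ we have $m^{2/q}\le4$. If $m\ge\varepsilon^{-s}$, with $s>4/3$ in (i) or $s>10/3$ in (ii), then a suitable $q$ gives the bound $O_s(m\varepsilon^{-2/3})$.*

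**Proof.** Repeat Algorithm A until it succeeds. It cannot exit, so the expected number of runs is at most two. For (i), take $n=\lceil(2/\varepsilon)^{2/3}\rceil$ and $\eta=\varepsilon R/4$, and use (4) and (5). For (ii), take $n=\lceil(6/\varepsilon)^{2/3}\rceil$ and $\eta=\varepsilon^2R/(4A^2)$, and use (3). For the last claim, choose $q$ with $s(1-2/q)\ge4/3$, respectively $s(1-2/q)\ge10/3$.

Let $x_k$ be outputs for accuracies $\varepsilon_k\to0$. In both cases, (3) gives $\rho_i(x_k)\to0$ for every $i$. Suppose that a subsequence converges weakly to $z$. By Mazur's lemma, convex combinations of its tails converge strongly to $z$. Since $r_i\le\rho_i$, inequality (3) gives $\rho_i(z)=0$. Thus $z\in\mathcal F$. As $\|x_k-\nu\|\le\operatorname{dist}(\nu,\mathcal F)$, we get $z=P_{\mathcal F}\nu$. Hence $x_k\rightharpoonup P_{\mathcal F}\nu$ and $\|x_k-\nu\|\to\|P_{\mathcal F}\nu-\nu\|$, so the convergence is strong. □

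For smaller systems it is better to move the anchor.

**Theorem 3.3.** *Assume that $\mathcal F\cap X\ne\emptyset$. For constraints of types (C), (V) and (G), an $\varepsilon$-solution can be found with*
$$O\big(m\varepsilon^{-2/3}\log m+(m\log m)^{3/5}\varepsilon^{-2}\big)$$
*expected evaluations.*

**Proof.** Let $q=\lceil\log_2m\rceil$ and $t=\min\{1/\varepsilon,(qm)^{3/10}\}$. Run Algorithm A with radius $t\varepsilon R$ and the parameters of Theorem 3.2(ii) for accuracy $1/t$. A success gives an $\varepsilon$-solution. After a failure, repeat the run. After an exit, repeat it with $x^+$ as the anchor. By Proposition 3.1(i), there are at most $(t\varepsilon)^{-2}$ exits. The expected cost is therefore $O\big((t\varepsilon)^{-2}(qmt^{2/3}+t^4)\big)$. Since $t^4\le qmt^{2/3}$, this is $O(qmt^{-4/3}\varepsilon^{-2})$, as required. □

We now turn to a variational inequality over the common solution set.

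**Theorem 3.4.** *Assume that $\mathcal F\cap X\ne\emptyset$, and let $F:X\to\mathcal H$ be monotone with a known bound $\|Fx\|\le M$. Put $\kappa=1$ if all constraints are of type (C), and $\kappa=1/2$ if types (V) or (G) also occur. For $0<\varepsilon\le1$ and every integer $q\ge1$, one can find $\bar x\in X$ with*
$$\max_i\rho_i(\bar x)\le\varepsilon R,\qquad\langle Fv,\bar x-v\rangle\le\varepsilon MR\quad\forall v\in\mathcal F\cap X.\tag{9}$$
*The expected number of evaluations, including those of $F$, is*
$$O\Big(\big(q^{4/3}m\varepsilon^{-2/3}+q^2m^{2/(\kappa q)}\varepsilon^{-2/\kappa^2}\big)\log\log(16/\varepsilon)\Big).$$
*In particular, $q=\lceil\log_2m\rceil$ gives $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ for type (C), and $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-8})$ in general.*

**Proof.** By scaling, assume $R=M=1$. Then $r_i\le2$ on $X$, by (2). For a convex combination $\hat x=\sum_kw_kx_k$ of points of $X$, Lemma 2.1 gives
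$$\rho_i(x)\le3\|x-\hat x\|+A\Big(\sum_kw_kr_i(x_k)\Big)^\kappa.\tag{10}$$
Put
$$n=\big\lceil(136\sqrt q/\varepsilon)^{2/3}\big\rceil,\qquad\Delta^2=\frac{32q}n,\qquad\tau_0=\frac2{n\varepsilon},\qquad B=\Big\lceil\frac{c_1q\,b^{2/\kappa}}{n\,\varepsilon^{2/\kappa^2}}\Big\rceil.$$
Here $c_1$ is a large constant depending only on $A$. In particular, we may assume that $B\ge n$ and $B\ge3n\tau_0^2$.

*Step 1: a block.* Given $u\in X$ and $0<\tau\le\tau_0$, put $h=\tau/B$ and $x_0=u$. For $0\le t<B$, draw $i_t$ with the probabilities $\gamma_i$ and set
$$x_{t+1}=\frac1{B+1}\,u+\frac B{B+1}\,P_X(U_{i_t}x_t-hFx_t).\tag{11}$$
This is a sampled form of the anchored steepest-descent step of [11]. Write $a_t=r_{i_t}(x_t)$ and
$$y=\frac1B\sum_{t=0}^{B-1}x_t,\qquad\hat u=\frac{x_B}2+\frac1{2B}\sum_{t=1}^Bx_t,\qquad E=\frac1B\sum_{t=1}^B\|x_t-u\|^2+\frac12\sum_{t=0}^{B-1}a_t^2.$$
Then $\|y-u\|^2\le E$.

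Let $v\in\mathcal F\cap X$. From (2) and $2ha_t\le a_t^2/2+2h^2$,
$$\|U_{i_t}x_t-hFx_t-v\|^2\le\|x_t-v\|^2-\tfrac12a_t^2-2h\langle Fx_t,x_t-v\rangle+3h^2.$$
The identity for the squared norm of a convex combination, applied to (11), shows that the left side is at least
$$\big(1+\tfrac1B\big)\|x_{t+1}-v\|^2-\tfrac1B\|u-v\|^2+\tfrac1B\|x_{t+1}-u\|^2.$$
Sum over $t$, and use the monotonicity of $F$ and the convexity of $\|\cdot\|^2$. For every outcome of the draws, we obtain
$$\tau\langle Fv,y-v\rangle\le\|u-v\|^2-\|\hat u-v\|^2-\frac E2+\frac{3\tau^2}{2B}.\tag{12}$$

Now sweep at $y$. *Accept* the block if
$$\sum_i\gamma_ir_i(y)\le\Phi(E):=A\big(\sqrt{8E/B}+4/B\big)^\kappa.$$
Otherwise discard it and try again. We claim that acceptance has probability at least $1/2$.

Let $\bar a_t=\sum_i\gamma_ir_i(x_t)$, the conditional expectation of $a_t$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the conditional expectation of $e^{-a_t/2}$ is at most $e^{-\bar a_t/4}$. Hence $\mathbb E\exp\sum_t(\bar a_t/4-a_t/2)\le1$. With probability at least $1-1/e$, therefore,
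$$\sum_t\bar a_t\le2\sum_ta_t+4\le\sqrt{8BE}+4.$$
On this event the block is accepted, by (10), $r_i\le\rho_i$ and the concavity of $z\mapsto z^\kappa$.

*Step 2: a run with parameter $\tau$.* Start with $u_1=\nu$ and zero scores. In each stage $j=1,\dots,2n$, produce $4q$ accepted blocks, all from $u_j$, with results $(y_{jk},\hat u_{jk},E_{jk})$. After each accepted block, record its sweep with threshold $\sigma_{jk}=8nb\,\Phi(E_{jk})$. The total load is at most $q/b$. By Lemma 2.2, all scores stay at most $2q$.

Let $z_j$ be the mean of the $y_{jk}$, let $E_j=\max_kE_{jk}$, and put
$$\beta_j=\frac{\Delta}{\max\{\Delta,\sqrt{E_j}\}},\qquad u_{j+1}=(1-\beta_j)u_j+\frac{\beta_j}{4q}\sum_k\hat u_{jk}.$$
Averaging (12) and using convexity gives
$$\beta_j\tau\langle Fv,z_j-v\rangle\le\|u_j-v\|^2-\|u_{j+1}-v\|^2-\frac{\beta_jE_j}{8q}+\frac1{2n}.$$
If $\beta_j<1$, then $\beta_jE_j\ge\Delta^2$. Therefore
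$$\sum_j\beta_j\tau\langle Fv,z_j-v\rangle\le2-\frac4n\,\#\{j:\beta_j<1\}\qquad\forall v\in\mathcal F\cap X.\tag{13}$$
Call the run *damped* if $\beta_j<1$ for at least $n$ stages, and *regular* otherwise. For a damped run, the right side of (13) is at most $-2$. The left side is at least $-4n\tau$, so every run with $\tau<1/(2n)$ is regular.

*Step 3: the choice of $\tau$.* Perform a run with $\tau_0$. If it is regular, retain it alone. Otherwise consider the values $\tau_l=2^{-l}\tau_0$. Runs with $2^l>4/\varepsilon$ are regular. Bisection on $l$, a device also used for step sizes in [4], produces a damped run with some $\tau_l$ and a regular run with $\tau_{l+1}$. This takes $O(\log\log(16/\varepsilon))$ runs. Retain these two runs.

Return $\bar x=\sum_j\omega_jz_j$. Here $j$ ranges over the stages of the retained runs, and the $\omega_j$ are proportional to $\beta_j\tau$ and sum to one. By (13), $\langle Fv,\bar x-v\rangle$ is at most $2/(n\tau_0)=\varepsilon$ in the first case, and at most $0$ in the second.

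A regular run has at least $n$ stages with $\beta_j=1$, so $\omega_j\le2\beta_j/n$. Also $\beta_j\sqrt{E_j}\le\Delta$. Since $\beta_j\le\beta_j^\kappa$ and $B\ge n$,
$$\beta_j\Phi(E_j)\le A\big(\Delta\sqrt{8/B}+4/B\big)^\kappa\le A\big(20\sqrt{q/(nB)}\big)^\kappa.$$
Apply Lemma 2.3 to each retained run, and then apply (10). This gives
$$\rho_i(\bar x)\le\frac{12\Delta}n+A\Big(32\,bA\big(20\sqrt{q/(nB)}\big)^\kappa\Big)^\kappa.$$
The first term is at most $\varepsilon/2$ by the choice of $n$. So is the second, once $c_1$ is large enough. Each run has expected cost $O(qn(m+B))$, which gives the stated bound. □

## 4. Lower bounds

In this section $\mathcal H=\mathbb R^d$, $\nu=0$ and $R=M=1$. An algorithm chooses each index and query point, and its output, as a measurable function of the previous answers and of a random seed. Constraints may be queried anywhere in $\mathcal H$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$ and $0<\varepsilon\le c$, and let $d$ be sufficiently large in terms of the other parameters. In each case below, every algorithm of the stated kind has an instance, with $\mathcal F\cap X\neq\emptyset$, on which it errs with probability at least $2/3$.*

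(i) *The task is to find an $\varepsilon$-solution for $m\ge\varepsilon^{-2/3}$ sets given by projections, with at most $cm\varepsilon^{-2/3}$ evaluations.*

(ii) *The task is to find a point of $X$ satisfying (9), for sets given by projections, with at most $c\varepsilon^{-2}$ evaluations.*

(iii) *For given $0<\delta\le1$ with $\varepsilon\le c\delta$, the task is to achieve $\max_i\|x-T_ix\|\le\varepsilon$ for quasi-nonexpansive, $(1+\delta)$-Lipschitz operators $T_i$, with at most $c\delta^2m\varepsilon^{-2}$ evaluations.*

(iv) *The task is to find an $\varepsilon$-solution for $m$ sets given by projections, deterministically, with at most $cm/\varepsilon$ evaluations.*

A projection belongs to each of the three types, and for projections weak $\varepsilon$-solutions are $\varepsilon$-solutions. The bounds also apply to expected cost: an algorithm stopped at twice its expected cost succeeds with probability at least $1/2$.

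Parts (i), (ii) and (iv) adapt the constructions of [5], [15] and [19], respectively. Part (iii) combines two chains of the kind used in [3]. We first isolate the standard argument that hides random directions.

Let $N\le mK/40$, and let $e_1,\dots,e_K,e'_1,\dots,e'_{N+1}$ be a uniformly random orthonormal system. Independently, choose indices $i_1,\dots,i_K$ so that each, given its predecessors, is uniform on a set of at least $m/2$ indices.

An *ideal oracle* keeps a counter $k$, initially $0$. At the $t$-th query $(i,x)$ it discloses $e'_t$. If $k<K$ and $i=i_{k+1}$, it also discloses $(i_{k+1},e_{k+1})$ and increases $k$ by one. It then answers by a fixed measurable rule that uses only the query and the disclosed data.

**Lemma 4.2.** *Let $\alpha>0$. Suppose that the ideal answer is the true one whenever $|\langle P_Xx,e\rangle|\le\alpha$ for each vector $e$ undisclosed before the query. If $d$ is large enough, the output $x$ of any algorithm making at most $N$ queries satisfies*
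$$|\langle P_Xx,e_K\rangle|\le\alpha,\qquad|\langle P_Xx,e'_{N+1}\rangle|\le\alpha\tag{14}$$
*with probability at least $7/10$.*

**Proof.** Fix the seed and run the algorithm against the ideal oracle. Given the indices and the disclosed vectors, each undisclosed vector is uniform on the unit sphere of a subspace of dimension at least $d-K-N-1$. Apply Chebyshev's inequality and a union bound. For large $d$, with probability at least $9/10$, every query and the output satisfy the stated bound against all vectors then undisclosed. On this event the ideal and true runs coincide.

It remains to show that the counter reaches $K$ with probability at most $1/5$. Fix the vectors and $i_1,\dots,i_k$. The indices tried at level $k$, until $i_{k+1}$ is hit, follow a list that does not depend on $i_{k+1}$. So this level is passed within $m/20$ queries with probability at most $1/10$. To reach $K$ in $N$ queries, at least $K/2$ levels must be passed that quickly. Markov's inequality completes the proof. □

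**Proof of Theorem 4.1.** In (i)–(iii) we show that the algorithm errs on the event (14). Averaging then gives a fixed instance.

(i) Let $K=\lfloor(4\varepsilon)^{-2/3}\rfloor\le m/2$, $N=\lfloor mK/40\rfloor$ and $\alpha=\varepsilon/4$. Sample the $i_j$ without replacement. Put $s_0=K^{-1/2}$, $s_j(x)=\langle x,e_j\rangle$ and
$$C_{i_j}=\{x\in X:\ s_j(x)\ge s_{j-1}(x)-2\alpha\}.$$
All other sets equal $X$. Every set contains $K^{-1/2}\sum_je_j$.

The ideal oracle answers exactly for disclosed indices, and returns $P_Xx$ otherwise. Under the hypothesis of Lemma 4.2, with counter $k$ before the query, $P_Xx\in C_{i_j}$ for all $j\ge k+2$. So these answers are true. If $x$ is an $\varepsilon$-solution, so is $P_Xx$, and $s_j\ge s_{j-1}-2\varepsilon$ at this point for every $j$. Thus $s_K(P_Xx)\ge K^{-1/2}-2K\varepsilon>\alpha$, contrary to (14).

(ii) Let $N+1=\lfloor(3\varepsilon)^{-2}\rfloor$, $a=(N+1)^{-1/2}$ and $\alpha=a/(12(N+1))$. Take any $K\ge40N$ and independent uniform $i_j$; these and the $e_j$ play no role. All sets equal $X$. Let $Fx=-e'_l$, where $l$ is the least maximizer of $-\langle x,e'_l\rangle-3\alpha l$. This is a subgradient of a convex function, so $F$ is monotone.

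Under the hypothesis of Lemma 4.2, the maximizer at the $t$-th query is at most $t$, so the lemma applies. At $v=a\sum_{l\le N}e'_l+\frac a2e'_{N+1}\in X$ we have $Fv=-e'_{N+1}$. By (14), an output $x\in X$ has $\langle Fv,x-v\rangle\ge a/2-\alpha>\varepsilon$.

(iii) Let $K=\lfloor(\delta/(120\varepsilon))^2\rfloor$ and $N=\lfloor mK/40\rfloor$, and take the $i_j$ independent and uniform. Put
$$a=(2K)^{-1/2},\qquad a'=(2N+2)^{-1/2},\qquad p=a\sum_je_j+a'\sum_le'_l,\qquad\alpha=\tfrac18\min\{a,a'\}.$$
Then $\|p\|=1$. For $y\in X$, let $s_0=a$, $s_j=\langle y,e_j\rangle$ and
$$h_j(y)=\max\big\{0,\min\{s_{j-1}-a/8,\ a/2-s_j\}\big\}.$$
Define $h'_l$ in the same way from $a'$ and the $e'_l$. Put $\theta(y)=\max\{0,\langle y,e'_{N+1}\rangle-a'/8\}$ and
$$g_i^0(y)=\sum_{j:\,i_j=i}h_j(y)e_j+\sum_lh'_l(y)e'_l,\qquad g_i(y)=g_i^0(y)+\theta(y)(p-y).$$
Finally, let $T_i=(I+\zeta g_i)P_X$ with $\zeta=\delta/5$. On $X$, the two terms of $g_i$ have Lipschitz constants at most $\sqrt2$ and $3$. Hence $T_i$ is $(1+\delta)$-Lipschitz.

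Whenever $h_j>0$ we have $h_j\le a-s_j$, and likewise for $h'_l$. Since $0\le\theta\le1$,
$$\langle g_i(y),p-y\rangle\ge\|g_i^0(y)\|^2+\theta(y)\|p-y\|^2\ge\tfrac12\|g_i(y)\|^2.\tag{15}$$
With $y=P_Xx$, it follows that
$$\|T_ix-p\|^2\le\|x-p\|^2-\|x-y\|^2-\zeta\langle g_i(y),p-y\rangle.$$
If $T_ix=x$, then $x\in X$, $g_i^0(x)=0$ and $\theta(x)\|p-x\|^2=0$. All $h'_l(x)$ vanish, so by induction $\langle x,e'_l\rangle\ge a'/2$ for every $l$. Thus $\theta(x)>0$, and $x=p$. Conversely, $T_ip=p$. So $\operatorname{Fix}T_i=\{p\}$, and $T_i$ is quasi-nonexpansive.

The ideal oracle omits $\theta$ and the terms with undisclosed vectors. Under the hypothesis of Lemma 4.2, at the $t$-th query we have $\theta=0$, $h'_l=0$ for $l>t$, and $h_j=0$ for $j\ge k+2$. The term $j=k+1$ occurs only if $i=i_{k+1}$, in which case it is disclosed. Hence the lemma applies.

Let $x$ satisfy (14), and write $y=P_Xx$ and $x=(1+t)y$ with $t\ge0$. Let $j$ be the first index with $s_j(y)<a/4$, and let $i=i_j$. Then $\langle g_i(y),e_j\rangle\ge h_j(y)\ge a/8$. If $t\le\zeta/4$, then
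$$\langle T_ix-x,e_j\rangle\ge\zeta a/8-ta/4\ge\zeta a/16.$$
If $t>\zeta/4$, then $\|y\|=1$, and (15) gives $\langle x-T_ix,y-p\rangle\ge\frac t2\|y-p\|^2$, where $\|y-p\|\ge3a/4$. In both cases $\|x-T_ix\|\ge\zeta a/16>\varepsilon$.

(iv) Let $K=\lfloor1/(3\varepsilon)\rfloor$, and divide the queries into $K$ rounds of at most $\lfloor m/2\rfloor$ each. At the end of round $j$, let $I_j$ be the set of indices not queried in that round. Choose a unit vector $e_j$ orthogonal to the earlier $e_l$ and to all queries so far. For $j=K$, make it orthogonal to the output as well. With $s_j$ as in (i), put
$$C_i=\{x:\ s_j(x)=s_{j-1}(x)\text{ whenever }i\in I_j\}.$$
Every $C_i$ contains $K^{-1/2}\sum_je_j$.

In round $j$, answer $(i,x)$ by projecting onto the equations of $C_i$ with index less than $j$. This is the true projection. Indeed, equation $j$ is absent, and the later equations are homogeneous and involve only $e_j,\dots,e_K$, which are orthogonal to $x$.

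At the output $s_K=0$, so $\sum_j(s_j-s_{j-1})^2\ge K^{-2}$. Since $|I_j|\ge m/2$, the equations of some $C_i$ carry at least half of this sum. Their linear part has norm at most $2$. Hence $\operatorname{dist}(x,C_i)\ge1/(2\sqrt2K)>\varepsilon$. □

**Remark 4.3.** Part (i) shows that the bound $O_s(m\varepsilon^{-2/3})$ of Theorem 3.2 is optimal. Parts (i) and (ii) show that Theorem 3.4 is optimal up to logarithms for type (C) and every $m\ge2$, since $m\varepsilon^{-2/3}\le\varepsilon^{-2}$ when $m<\varepsilon^{-2/3}$.

Part (iii) is also sharp for fixed $\delta$. If $T_i$ is $\lambda$-demi-contractive, then $I-\frac{1-\lambda}2(I-T_i)$ is a cutter. By (2), repeatedly applying the cutter with the largest residual gives an $\varepsilon$-solution within $1+4(1-\lambda)^{-2}\varepsilon^{-2}$ sweeps. Thus the classes treated together in [11] have different complexities.

We do not claim that the terms $\varepsilon^{-4}$, $(m\log m)^{3/5}\varepsilon^{-2}$ and $\varepsilon^{-8}$ in Section 3 are optimal.

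## 5. Applications

### 5.1. Split feasibility and the maximum of convex functions

Consider the multiple-set split feasibility problem $x\in C_i$, $A_ix\in Q_i$ $(1\le i\le m)$. Here the $A_i$ are bounded linear operators, and positive bounds $a_i\ge\|A_i\|$ are known. The problem consists of $2m$ constraints of type (C), given by $\operatorname{dist}(x,C_i)$ and $\operatorname{dist}(A_ix,Q_i)/a_i$. If it has a solution in $X$, Theorem 3.2(i) makes all these quantities at most $\varepsilon R$ with $O(m\varepsilon^{-2/3}\log m+\varepsilon^{-2})$ expected evaluations.

The next result removes the logarithmic gap between the upper bounds of [1,5] and the lower bound of [5] when $m\ge\varepsilon^{-s}$ with fixed $s>4/3$.

**Theorem 5.1.** *Let $f_1,\dots,f_m$ be convex and $1$-Lipschitz, and let $f=\max_if_i$. For $0<\varepsilon\le1$ and every integer $q\ge1$, one can find $x\in X$ with $f(x)\le\min_Xf+\varepsilon R$ using $O(qm\varepsilon^{-2/3}+m^{2/q}\varepsilon^{-2})$ expected evaluations.*

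**Proof.** Maintain a number $a\le\min_Xf$ and a point of $X$ with value at most $a+w$. Initially, $a=f(\nu)-R$ and $w=R$. Apply Algorithm A to the constraints $f_i\le a+w/3$, with $\eta=w/6$ and $n=\lceil(6R/w)^{2/3}\rceil$, and repeat after each failure. An exit allows us to increase $a$ by $w/3$. By (4), a success gives a point with value at most $a+2w/3$. In both cases $w$ can be replaced by $2w/3$. Stop when $w\le\varepsilon R$. The expected costs are bounded by geometric series. □

### 5.2. Common solutions over fixed point sets

Suppose that each $T_i$ in (1) is a strict pseudo-contraction or is generalized nonexpansive, with known constants. Under the common zero assumption of [11], Theorem 3.2(ii) applies to the $2m$ constraints $\operatorname{Fix}T_i$ and $F_i^{-1}(0)$. Without that assumption we have the following result.

**Theorem 5.2.** *Let the $T_i$ be as above, and let $F_i$ be $\kappa_i$-inverse strongly monotone. Assume that the solution set $\Omega$ of (1) meets $X$. Apply Theorem 3.4 to $F=\frac1m\sum_iF_i$ and $S_i=\operatorname{Fix}T_i$, with accuracies $\varepsilon_k\to0$. Then every weak cluster point of the outputs $x_k$ belongs to $\Omega$. If $\dim\mathcal H<\infty$, then $\operatorname{dist}(x_k,\Omega)\to0$.*

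**Proof.** Let $x$ be a weak cluster point. As in the proof of Theorem 3.2, $x\in\mathcal F\cap X$. By (9), $\langle Fv,x-v\rangle\le0$ for all $v\in\mathcal F\cap X$. Take $z\in\Omega\cap X$ and $v=x+t(z-x)$, divide by $t$, and let $t\downarrow0$. We get
$$0\ge\sum_i\langle F_ix,x-z\rangle\ge\sum_i\kappa_i\|F_ix-F_iz\|^2+\sum_i\langle F_iz,x-z\rangle.$$
Every term on the right is nonnegative, so all of them vanish. For $y\in\operatorname{Fix}T_i$, it follows that $\langle F_ix,y-x\rangle=\langle F_iz,y-z\rangle\ge0$. Thus $x\in\Omega$. The last claim follows from the compactness of $X$. □

In Theorem 5.2, one evaluation of $F$ uses all the $F_i$, and the accuracy in (9) refers to their mean. We do not claim that the sequence $x_k$ itself converges.
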